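# Time Value Networks at Tail Events: Sharp Width Bounds for Implied Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qu and Wang proved that networks with one hidden layer approximate the Black–Scholes time value in mean square on its whole domain. We ask how wide such a network must be if the implied volatilities of its prices are to stay in a fixed band $[\sigma_-,\sigma_+]$, where $0<\sigma_-<\sigma_+$. The inputs are moneyness and time to maturity, the output layer is linear, and the weights are unrestricted. On a fixed moneyness interval around 1, reaching maturity $1/L$ takes $\Theta(L)$ units with freely chosen activations, and $e^{\Theta(L)}$ ReLU units. On maturities $[\tau_1,1]$ with $0<\tau_1<\sigma_-^2/\sigma_+^2$, reaching moneyness $e^{-L}$ takes $\Theta(L)$ and $e^{\Theta(L^2)}$ units respectively, whereas reaching $e^{L}$ takes $\Theta(\log L)$ units in both cases. The main tool is a maximum principle for shallow networks whose constant does not depend on the weights.

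## I. Introduction

Hutchinson, Lo and Poggio [1] priced a European call with a shallow network. Their inputs were the moneyness $s=S/K$ and the time to maturity $\tau$, and their decision function was

$$(s,\tau)\to C/K. \tag{1}$$

Qu and Wang [2] replaced the price by the time value:

$$(s,\tau)\to C/K-(se^{-q\tau}-e^{-r\tau})^+. \tag{2}$$

Their motivation came from three regions where Model (1) is unreliable: calls deep in the money and, following [3], calls deep out of the money and calls close to maturity. They proved that logistic networks approximate the Black–Scholes time value in $L^2(\mathbb R\times[0,1])$, and offered this as a reason to expect good behavior at tail events.

The time value is very small in these regions, so its $L^2$ approximation says little about the implied volatility there. This paper studies how far the approximation theorem extends to implied volatility.

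Let $f_\sigma$ and $g_\sigma$ be the decision functions (1) and (2) in the Black–Scholes model with volatility $\sigma$. Fix $0<\sigma_-<\sigma_+$ and write $g_\pm=g_{\sigma_\pm}$. A network of width $k$ is a function

$$\mathcal N(s,\tau)=\sum_{i=1}^k w_i\,\psi_i(a_is+b_i\tau+\theta_i)$$

with continuous activations $\psi_i$ and arbitrary real parameters. We call it *admissible* on a set $W$ if

$$g_-\le \mathcal N\le g_+\quad\text{on }W. \tag{3}$$

This says that the prices of Model (2) have implied volatilities in $[\sigma_-,\sigma_+]$. No particular volatility surface has to be fitted.

Fix $r,q\in\mathbb R$, $0<s_1<1<s_2$ and $0<\tau_1<\sigma_-^2/\sigma_+^2$. We extend the rectangle $[s_1,s_2]\times[\tau_1,1]$ towards each of the three tails. Theorem V.3 gives the following least widths of admissible networks as $L\to\infty$.

| Tail | Window | Free activations | ReLU |
|---|---|---|---|
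| Close to maturity | $W_1=[s_1,s_2]\times[1/L,1]$ | $\Theta(L)$ | $e^{\Theta(L)}$ |
| Out of the money | $W_2=[e^{-L},s_2]\times[\tau_1,1]$ | $\Theta(L)$ | $e^{\Theta(L^2)}$ |
| In the money | $W_3=[s_1,e^{L}]\times[\tau_1,1]$ | $\Theta(\log L)$ | $\Theta(\log L)$ |

The first row holds however wide the band is. The other two need a condition on $\tau_1$: if $r=q=0$ and $\tau_1\ge\sigma_-^2/\sigma_+^2$, the single unit $g_-(s,1)$ is admissible.

The lower bounds for free activations apply in particular to logistic networks. For these we also prove the upper bounds $O(L^{5/2})$ on $W_1$ and $O(\log L)$ on $W_3$. We do not determine their exact order on $W_1$ or $W_2$.

Section II discusses earlier work. Section III estimates the time value near the boundary of its domain. Section IV proves the maximum principle, and Section V proves the width bounds and compares the two models.

**Notations**

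| Symbol | Meaning |
|---|---|
| $r,\ q$ | Interest rate, dividend yield |
| $\phi$ | Logistic function $1/(1+e^{-x})$ |
| $\kappa$ | $\sigma_+^2/\sigma_-^2$ |
| $U$ | $\log^2 s/(2\tau)$ |
| $k_*(W)$ | Least width of a network admissible on $W$ |
| $k_\psi(W)$ | The same, with every activation equal to $\psi$ |
| $c,\ C$ | Positive constants, independent of $L$ and of the network, that may change between lines |
| $A\asymp B$ | $cB\le A\le CB$ for all large $L$ |

## II. Related work

The theorem of [2] was extended in [4] to $L^p(\mathbb R\times[0,1]^n)$ and to further activations. Uniform approximation on noncompact domains is studied in [5], and rates in weighted Sobolev spaces in [6], [7]. Expression rates for option prices are proved in [8]. These results concern absolute errors, as do the lower bounds for sums of ridge functions in [9], [10]. Lin [11] compares activations numerically for the representation of option implied quantities. We know of no earlier lower bound on the width needed for (3).

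Several qualitative results say that shallow networks cannot be localized [12], [4], [5]. For example, in dimension at least two they express no nonzero function that vanishes at infinity [5]. Theorem IV.2 is a local and quantitative statement of this kind. Its constant is exponential in the width for general activations and cubic for ReLU.

We borrow four ideas. Lemma IV.1 is a multivariate form of the device behind Turán's first main theorem on power sums [13], in which a product is multiplied by a truncation of its reciprocal series. Lemma V.1 merges units by finite differences, as in [14]. Lemma V.2 uses the description of splines as volumes due to Curry and Schoenberg [15]. The integral (4) is standard in the study of implied volatility; see [16].

## III. Boundary behavior of the time value

Put $\mu=\log s+(r-q)\tau$ and $d_{1,2}=\mu/(\sigma\sqrt\tau)\pm\sigma\sqrt\tau/2$. With $N$ the normal distribution function, $f_\sigma=se^{-q\tau}N(d_1)-e^{-r\tau}N(d_2)$. As $\sigma\to0$ this tends to the intrinsic value. Differentiation in $\sigma$ therefore gives

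$$g_\sigma=\int_0^\sigma \nu_a\,da,\qquad \nu_a=\sqrt{\frac{\tau}{2\pi}}\exp\Big(-r\tau+\frac\mu2-\frac{\mu^2}{2a^2\tau}-\frac{a^2\tau}{8}\Big). \tag{4}$$

Throughout this section $s>0$ and $0<\tau\le1$. From (4),

$$\nu_a\le e^{\sigma_+^2/8}\,\nu_b\qquad(0<a\le b\le\sigma_+). \tag{5}$$

**Lemma III.1.** *For $\sigma\in[\sigma_-,\sigma_+]$,*

$$\big|\log g_\sigma+U/\sigma^2\big|\le C\,(1+|\log s|+|\log\tau|).$$

*Proof.* By (5), $g_\sigma\le C\nu_\sigma$. Let $d=1+\mu^2/\tau$. For $\sigma-\sigma/(2d)\le a\le\sigma$ we have $a^{-2}-\sigma^{-2}\le C/d$, and hence $\nu_a\ge c\nu_\sigma$. Thus $g_\sigma\ge c\nu_\sigma/d$. Now take logarithms and use $\mu^2/(2\tau)=U+O(1+|\log s|)$. ∎

The time value has a kink along $\mu=0$. The next proposition provides a smooth function inside the band. Fix $\sigma_-<\sigma_1<\sigma_2<\sigma_+$.

**Proposition III.2.** *There are $\sigma_0>0$ and $\epsilon\in(0,1/3)$ such that $G=\int_{\sigma_0}^{\sigma_2}\nu_a\,da$ satisfies*

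$$g_{\sigma_1}\le G,\qquad g_-\le(1-3\epsilon)G,\qquad (1+3\epsilon)G\le g_+. \tag{6}$$

*The function $G$ extends holomorphically to $\operatorname{Re}s>0$, $\operatorname{Re}\tau>0$.*

*Proof.* Take $\sigma_0\le\sigma_1$ with $\sigma_0e^{\sigma_+^2/8}\le\sigma_2-\sigma_1$. By (5), $\int_0^{\sigma_0}\nu_a\,da\le\int_{\sigma_1}^{\sigma_2}\nu_a\,da$, so $g_{\sigma_1}\le G\le g_{\sigma_2}$.

For $\sigma<\sigma'\le\sigma_+$, (5) also gives $g_{\sigma'}-g_\sigma\ge c(\sigma'-\sigma)g_\sigma$. Applying this to the pairs $(\sigma_-,\sigma_1)$ and $(\sigma_2,\sigma_+)$ proves (6). Holomorphy follows from (4), since $\sigma_0>0$. ∎

The function $G$ and the number $\epsilon$ are fixed from now on.

## IV. Maximum principle for shallow networks

Let $k\ge1$ and $\mathbb N_0=\{0,1,2,\dots\}$. For $I\subset\{1,\dots,k\}$, let $1_I$ be its indicator vector. Given $\mathcal A\subset\mathbb N_0^k$, call $\alpha\in\mathbb N_0^k$ a *border index* if the set $\{\alpha-1_I: I\subset\operatorname{supp}\alpha\}$ meets both $\mathcal A$ and its complement. For vectors $u_1,\dots,u_k$ we write $\alpha u=\sum_i\alpha_iu_i$.

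**Lemma IV.1.** *Let $\mathcal N$ have width $k$, and let its $i$-th unit be invariant under translation by $u_i$. If $\mathcal A$ is finite and contains $0$, then for every $p\in\mathbb R^2$,*

$$|\mathcal N(p)|\le 2^k|\mathcal A|\max_{\alpha\text{ border}}|\mathcal N(p+\alpha u)|.$$

*Proof.* The product of the $k$ difference operators with steps $u_i$ annihilates $\mathcal N$. Hence

$$0=\sum_{\beta\in\mathcal A}\sum_I(-1)^{|I|}\mathcal N\big(p+(\beta+1_I)u\big)=\sum_\alpha m_\alpha\,\mathcal N(p+\alpha u),$$

where $m_\alpha$ is the sum of $(-1)^{|I|}$ over those $I\subset\operatorname{supp}\alpha$ with $\alpha-1_I\in\mathcal A$. We have $m_0=1$ and $\sum|m_\alpha|\le2^k|\mathcal A|$. If $\alpha\ne0$ is not a border index, then $m_\alpha=0$. ∎

Let $\Delta$ be the triangle with vertices $(0,0)$, $(1,0)$, $(0,1)$. Let $\Gamma$ be the union of its two sides at the corner $(0,0)$, and let $\Gamma_\eta$ be the closed $\eta$-neighborhood of $\Gamma$.

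**Theorem IV.2.** *For every interior point $p$ of $\Delta$ there is a constant $C_p$ such that the following hold for all $0<\eta\le1$ and $k\ge1$.*

*1. Every network of width $k$ satisfies*
$$|\mathcal N(p)|\le (C_p/\eta)^k\,\sup_{\Gamma_\eta}|\mathcal N|.$$

*2. Every ReLU network of width $k$ satisfies*
$$|\mathcal N(p)|\le C_p\,k^3\eta^{-4}\,\sup_{\Gamma_\eta}|\mathcal N|.$$

*Proof of part 1.* Let $Q=[0,\infty)^2$ and $n_t=(1,t)$. Choose $\delta\in(0,1/2]$ such that $\langle n_t,p\rangle\le\min(1,t)$ whenever $|t-1|\le\delta$. For these $t$, the half-plane $H_t=\{z:\langle n_t,z\rangle\le\langle n_t,p\rangle\}$ satisfies $H_t\cap Q\subset\Delta$.

The mean of $\log(1+1/|\langle n_t,e\rangle|)$ over $|t-1|\le\delta$ is bounded uniformly in the unit vector $e$. Indeed, if the second coordinate of $e$ has modulus at most $1/4$, then $|\langle n_t,e\rangle|\ge1/2$. Otherwise $|\langle n_t,e\rangle|\ge|t-t_0|/4$ for some $t_0$.

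Let $e_i$ be a unit vector along which the $i$-th unit is constant. By averaging, we can fix $t$ such that the numbers $\gamma_i=|\langle n_t,e_i\rangle|$ are positive and $\prod_i(1+1/\gamma_i)\le C^k$. Put $u_i=\pm(\eta/k)e_i$, with the sign chosen so that $\langle n_t,u_i\rangle<0$. All points $p+\alpha u$ then lie in $H_t$.

Let $\mathcal A=\{\alpha:p+\alpha u\in Q\}$. Every $\alpha\in\mathcal A$ satisfies $\eta\sum\alpha_i\gamma_i\le k$, so

$$|\mathcal A|\le e^k\prod_i\frac1{1-e^{-\eta\gamma_i}}\le e^k\prod_i\Big(1+\frac1{\eta\gamma_i}\Big)\le(C/\eta)^k.$$

If $\alpha$ is a border index, then within distance $\eta$ of $p+\alpha u$ there are a point of $H_t\cap Q$ and a point of $H_t\setminus Q$. The segment joining them meets $H_t\cap\partial Q$, which is contained in $\Gamma$. Thus $p+\alpha u\in\Gamma_\eta$, and Lemma IV.1 gives the claim.

*Proof of part 2.* Since $x^+=(x+|x|)/2$, we can write

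$$\mathcal N(z)=\text{affine function}+\sum_i w_i\operatorname{dist}(z,\ell_i)$$

with at most $k$ distinct lines $\ell_i$. Write $p=\beta p_1+(1-\beta)p_2$ with $p_1,p_2\in\Gamma$ and $0<\beta<1$. For a line $\ell$ set

$$F(\ell)=\beta\operatorname{dist}(p_1,\ell)+(1-\beta)\operatorname{dist}(p_2,\ell)-\operatorname{dist}(p,\ell).$$

Then

$$\mathcal N(p)=\beta\mathcal N(p_1)+(1-\beta)\mathcal N(p_2)-\sum_iw_iF(\ell_i). \tag{7}$$

Identify the line $\langle n,z\rangle=t$, where $|n|=1$, with $\pm(n,t)$, and measure distances between lines in the quotient Euclidean metric. The function $F$ is bounded and Lipschitz, with absolute constants. It vanishes unless $\ell$ separates $p_1$ from $p_2$, and such a line meets $\Gamma$.

We first split $F$ into local pieces. Let $\rho=\eta/5$ and take a $\rho$-net of $O(1/\eta)$ points in $\Gamma$. Center at each point two rectangles parallel to the axes, of sizes $8\rho\times2\rho$ and $2\rho\times8\rho$. These rectangles $R_j$ lie in $\Gamma_\eta$. Let $\mathcal O_j$ be the open set of lines crossing both long sides of $R_j$ at interior points, and put $d_j(\ell)=\operatorname{dist}(\ell,\mathcal O_j^c)$.

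A line meeting $\Gamma$ passes within $\rho$ of a net point and makes an angle of at most $\pi/4$ with one of the axes. It therefore crosses both long sides of some $R_j$ at distance at least $\rho$ from their ends. Hence $\sum_jd_j\ge c\eta$ wherever $F\neq0$. The functions

$$F_j=\frac{F\,d_j}{\max(c\eta,\sum_ld_l)}$$

add up to $F$. Each $F_j$ vanishes outside $\mathcal O_j$ and is $C\eta^{-2}$-Lipschitz.

Fix $j$. By symmetry assume that $R_j=[a,b]\times J$ has horizontal long sides. Horizontal lines have $F_j=0$. Write every other line as $x=\theta+vy$, and put $E(\theta,v)=\sqrt{1+v^2}\,F_j$. The parameters $\theta,v$ are bounded on $\mathcal O_j$ by an absolute constant, so $E$ is $C\eta^{-2}$-Lipschitz on $\mathbb R^2$.

Next we choose a horizontal chord on which the lines are well separated. For two distinct nonhorizontal lines and $0<\delta\le1/2$, the inequality

$$|(\theta_i-\theta_l)+(v_i-v_l)y|\ge\delta\,\big(|\theta_i-\theta_l|+|v_i-v_l|\big) \tag{8}$$

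fails on a subset of $J\subset[-2,2]$ of length at most $12\delta$. To see this, note that it never fails there if $|\theta_i-\theta_l|\ge5|v_i-v_l|$, and that otherwise its right side is at most $6\delta|v_i-v_l|$. Taking $\delta=c\eta/k^2$, we find $y_0\in J$ at which (8) holds for all pairs.

Put $x_i=\theta_i+v_iy_0$ and $E_i=E(\theta_i,v_i)$. If $x_i\notin(a,b)$, then $E_i=0$. If $x_i\in(a,b)$, translating $\ell_i$ horizontally to an end of the chord shows that $|E_i|\le C\eta^{-2}\operatorname{dist}(x_i,\{a,b\})$.

Let $\Phi$ be the continuous piecewise linear function that vanishes outside $(a,b)$ and interpolates the values $E_i$ at the points $x_i$. By (8), its slopes are at most $Ck^2\eta^{-3}$ in modulus. Hence $\Phi''$ is a measure on $[a,b]$ of total variation at most $Ck^3\eta^{-3}$. On the other hand,

$$\partial_x^2\mathcal N(\cdot,y_0)=2\sum_iw_i(1+v_i^2)^{-1/2}\,\delta_{x_i},$$

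where $\delta_{x_i}$ is the point mass and the sum is over nonhorizontal lines. Integrating by parts twice,

$$2\Big|\sum_iw_iF_j(\ell_i)\Big|=\Big|\int\mathcal N(x,y_0)\,\Phi''(dx)\Big|\le Ck^3\eta^{-3}\sup_{\Gamma_\eta}|\mathcal N|.$$

Summing over the $O(1/\eta)$ rectangles and using (7) completes the proof. ∎

An affine change of variables preserves width and activations. The theorem therefore applies to every triangle, with $\Gamma_\eta$ replaced by its affine image.

## V. Width of networks at tail events

Two lemmas are needed for the constructions.

**Lemma V.1.**

*1. If $\psi_0,\dots,\psi_n$ are continuous, then $\sum_{j\le n}\tau^j\psi_j(s)$ is a locally uniform limit, as $h\downarrow0$, of networks $\sum_{i=0}^n\Psi_{i,h}(s+ih\tau)$. If all $\psi_j$ vanish on $[b,\infty)$, the $\Psi_{i,h}$ can be chosen to vanish there too. The same holds with $s$ and $\tau$ exchanged.*

*2. A polynomial of degree at most $n$ in $s$ and $n'$ in $\tau$ is a locally uniform limit of logistic networks of width $(n+1)(n'+1)$.*

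*Proof.* Let $P_j$ be a $j$-fold primitive of $\psi_j$, taken from the base point $b$ when the support condition is required. Then $\tau^j\psi_j(s)=\partial_a^jP_j(s+a\tau)|_{a=0}$. Replace each derivative by a forward difference quotient with step $h$, and collect the terms with the same argument.

For part 2, replace $s$ and $\tau$ by $(e^{hs}-1)/h$ and $(e^{h\tau}-1)/h$, and use $e^y=\lim_{\theta\to\infty}e^\theta\phi(y-\theta)$. ∎

**Lemma V.2.** *Let $0=a_0<a_1<\dots<a_n$. There is a linear combination $B(s,y)$ of the $n+1$ functions $((y-a_is)^+)^n$ which, for $s>0$, vanishes when $y\le0$ and satisfies*

$$\prod_{i=1}^n\min(y,sa_i)\le B(s,y)\le2^n\prod_{i=1}^n\min(y,sa_i)\qquad(y>0).$$

*Proof.* Let $B$ be $(-1)^na_1\cdots a_n$ times the divided difference of $a\mapsto((y-as)^+)^n$ at $a_0,\dots,a_n$. By the Hermite–Genocchi formula, this divided difference is the integral of the $n$-th derivative at $\sum a_i\theta_i$ over the simplex $\{\theta\in[0,\infty)^n:\sum\theta_i\le1\}$. Substituting $\xi_i=sa_i\theta_i$ gives

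$$B(s,y)=n!\operatorname{vol}\Big\{\xi\in[0,\infty)^n:\ \sum_i\xi_i\le y,\ \ \sum_i\frac{\xi_i}{sa_i}\le1\Big\}.$$

Let $y>0$ and $m_i=\min(y,sa_i)$. This set contains the simplex $\sum\xi_i/m_i\le1$ and is contained in the simplex $\sum\xi_i/m_i\le2$. ∎

**Theorem V.3.** *Fix $r,q\in\mathbb R$, $0<\sigma_-<\sigma_+$, $0<s_1<1<s_2$ and $0<\tau_1<\sigma_-^2/\sigma_+^2$. For all large $L$:*

*1. $k_*(W_1)\asymp L$, $\ \log k_{\rm ReLU}(W_1)\asymp L$, and $\ cL\le k_\phi(W_1)\le CL^{5/2}$.*

*2. $k_*(W_2)\asymp L$ and $\ \log k_{\rm ReLU}(W_2)\asymp L^2$.*

*3. $k_*(W_3)\asymp k_{\rm ReLU}(W_3)\asymp k_\phi(W_3)\asymp\log L$.*

*The lower bounds remain valid if (3) is weakened to $\Lambda^{-1}g_-\le\mathcal N\le\Lambda g_+$ for a fixed $\Lambda\ge1$.*

*Proof.* Steps 1–3 prove the lower bounds under the weaker hypothesis, and Steps 4–7 prove the upper bounds. By Lemma III.1, any two points $p,z$ of the window satisfy

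$$\log\frac{\mathcal N(p)}{\mathcal N(z)}\ge\frac{U(z)-\kappa U(p)}{\sigma_+^2}-C\max_{p,z}\,(1+|\log s|+|\log\tau|). \tag{9}$$

**Step 1. Lower bounds on $W_1$.** Use the coordinates $(s,t)$ with $t=L\tau$, so that $U=LU_0$ with $U_0=\log^2s/(2t)$. Fix $b\in(s_1,1)$. For small $\beta>0$, take the triangle with corner $(b,2)$ and other vertices $(1-\beta,2)$ and $(b,2+10\kappa/\beta)$. Let $p=(1-2\beta,10\kappa)$. After the triangle is mapped to $\Delta$, the coordinates of $p$ lie in $(0,1-\beta)$ and $(0,\beta)$, so $p$ is interior.

As $\beta\to0$, we have $\kappa U_0(p)\sim\beta^2/5$. The minimum of $U_0$ is asymptotic to $\beta^2/4$ on the horizontal side and to $\beta\log^2b/(20\kappa)$ on the vertical side. We can thus fix $\beta$, and then $\eta$, so that the image of $\Gamma_\eta$ lies in $(s_1,1)\times(1,\infty)$ and $U_0\ge\kappa U_0(p)+c$ on it.

For large $L$, this image and $p$ belong to $W_1$. By (9), $\mathcal N(p)$ exceeds the supremum of $|\mathcal N|$ on the image by a factor of at least $e^{cL}$. Theorem IV.2 gives $e^{cL}\le C^k$ in general, and $e^{cL}\le Ck^3$ for ReLU.

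**Step 2. Lower bounds on $W_2$.** Since $\kappa\tau_1<1$, we can fix $\tau_1<t_0<t_1<t_2<1$ with $\kappa t_0<t_1$. Take the triangle with corner $(2e^{-L},t_0)$ and other vertices

$$(2e^{-L}+e^{-\sqrt{t_0}\,L},\ t_0),\qquad(2e^{-L},\ t_2).$$

Let $p$ be an interior point of maturity $t_1$ whose position in $\Delta$ does not depend on $L$. Then $U(p)=t_0L^2/(2t_1)+O(L)$.

Take $\eta=e^{-L}$. For large $L$, the image of $\Gamma_\eta$ lies in $W_2$. Near the vertical side we have $s\le3e^{-L}$ and $\tau\le1$. Near the horizontal side we have $s\le4e^{-\sqrt{t_0}L}$ and $\tau\le t_0+\eta$. In both cases $U\ge L^2/2-CL$.

By (9) and Theorem IV.2, $e^{cL^2}\le(Ce^L)^k$ in general, and $e^{cL^2}\le Ck^3e^{4L}$ for ReLU.

**Step 3. Lower bound on $W_3$.** We may assume $k\le\log L$. The $i$-th unit is constant along $(v_i,-1)$ for some real $v_i$, or along $(1,0)$, in which case we put $v_i=\infty$. Let $M=\tau_1^{-1/2}$. We claim that

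$$\sqrt L\le\log A\le\frac L{M+1}\quad\Longrightarrow\quad A<|v_i|<A^{M+1}\ \text{ for some }i. \tag{10}$$

Suppose this fails for some $A$. Fix an integer $n$ so large that $\delta=(1-\tau_1)/(n+3)$ satisfies $\kappa(\tau_1+3\delta)<1-\delta$. Put $p=(3A,1-\delta)$ and

$$u_i=\frac\delta k\,(v_i,-1)\ \text{ if }|v_i|\le A,\qquad u_i=\frac{A^M}k\,(1,-1/v_i)\ \text{ otherwise}.$$

Let $|\alpha'|$ and $|\alpha''|$ be the sums of the coordinates of $\alpha$ over these two groups. Take $\mathcal A=\{|\alpha'|\le nk,\ |\alpha''|\le k\}$, so that $|\mathcal A|\le2^{(n+3)k}$.

A border index satisfies $|\alpha'|\le(n+1)k$ and $|\alpha''|\le2k$. The first group changes $s$ by at most $A$, and the second changes $\tau$ by at most $2/A\le\delta$. Thus $p+\alpha u$ lies in $[2A,A^{M+1}]\times[\tau_1,1]\subset W_3$.

Since $\mathcal A$ is closed under lowering coordinates, a border index lies outside $\mathcal A$. If $|\alpha'|>nk$, then $\tau\le\tau_1+3\delta$ at $p+\alpha u$. If $|\alpha''|>k$, then $s\ge A^M$ there. In either case

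$$U(p+\alpha u)\ge\frac{\log^2A}{2(\tau_1+3\delta)},\qquad\text{whereas}\qquad U(p)=\frac{\log^2(3A)}{2(1-\delta)}.$$

Now (9) and Lemma IV.1 give $e^{c\log^2A}\le2^{(n+4)k}$. This is impossible for large $L$, because $\log^2A\ge L$ and $k\le\log L$. So (10) holds.

Each interval $\big(\sqrt L(M+1)^j,\sqrt L(M+1)^{j+1}\big)$ contained in $(\sqrt L,L)$ therefore contains some $\log|v_i|$. These intervals are disjoint, and hence $k\ge c\log L$.

**Step 4. Free and logistic activations on $W_1$.** Take a fixed Bernstein ellipse about $[s_1,s_2]$ in $\operatorname{Re}s>0$, with parameter $\varrho>1$. The Bernstein ellipse about $[1/L,1]$ with parameter $1+L^{-1/2}$ lies in $\operatorname{Re}\tau\ge1/(2L)$. By (4), $|G|\le e^{CL}$ on the product of these ellipses. The Chebyshev coefficient of $G$ with index $(j,l)$ is therefore at most $4e^{CL}\varrho^{-j}(1+L^{-1/2})^{-l}$ in modulus.

Lemma III.1 and (6) give $G\ge e^{-CL}$ on $W_1$. Hence a truncation $P$ of degree $O(L)$ in $s$ and $O(L^{3/2})$ in $\tau$ satisfies $|P-G|\le\epsilon G$ on $W_1$. By (6) and Lemma V.1, $k_*(W_1)\le CL$ and $k_\phi(W_1)\le CL^{5/2}$.

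**Step 5. ReLU on $W_1$ and $W_2$.** For bounded $s$ and $\tau$, the derivatives of $G$ of order at most five are bounded by a constant times a fixed power of $1/s+1/\tau$. After multiplication by a cutoff, $G$ thus extends from either window to a function with a fixed period in each variable and with $C^5$ norm at most $e^{CL}$. Its Fourier coefficients satisfy $\sum_{m\in\mathbb Z^2}|m|^2|\widehat G(m)|\le e^{CL}$.

Keep the $O(R^2)$ real plane waves with $|m|\le R$, and interpolate each profile linearly with mesh $1/R$. This gives a ReLU network of width $O(R^3)$ with uniform error at most $e^{CL}R^{-2}$. By (6), an error of $\epsilon\min G$ suffices. This minimum is at least $e^{-CL}$ on $W_1$ and at least $e^{-CL^2}$ on $W_2$, which gives both upper bounds.

**Step 6. Free activations on $W_2$.** Fix $\delta>0$ with $\sigma_1^2(\tau_1-2\delta)>\sigma_-^2\tau_1$. Let $t$ run over the finitely many numbers $\tau_1-\delta,\tau_1,\tau_1+\delta,\dots$ below 1. For each $t$, put $\gamma=\sigma_1^2t$ and apply Lemma V.2 with $n=\lceil L/\gamma\rceil$ and $a_i=e^{\gamma i}$ for $1\le i\le n$. Then $B_t(s,\tau)=B(s,\tau-t)$ is a network of width $O(L)$. On $W_2$,

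$$\log\prod_{i=1}^n\min(1,sa_i)=-\sum_{i=1}^n\Big(\log\frac1s-\gamma i\Big)^+=-\frac{\log^2s}{2\sigma_1^2t}+O(L).$$

The function $B_t$ vanishes unless $t<\tau$. Lemmas V.2 and III.1 therefore give $0\le B_t\le e^{CL}g_{\sigma_1}\le e^{CL}G$.

For each $\tau$, some $t$ satisfies $\delta\le\tau-t\le2\delta$. For this $t$, the lower bound in Lemma V.2 and the choice of $\delta$ give $B_t\ge g_-\exp(c\log^2s-CL)$.

Choose $C_1$, and then $C_2$, sufficiently large. The network $T=e^{-C_1L}\sum_tB_t$ then satisfies

$$0\le T\le\epsilon G\ \text{ on }W_2,\qquad T\ge2g_-\ \text{ where }s\le s_*:=e^{-C_2\sqrt L}.$$

It remains to cover $s\ge s_*$. For $s\in[s_*/2,s_2]$ we have $\log^2s\le CL$. Hence $G\ge e^{-CL}$ for $\tau\in[\tau_1,1]$, and $|G|\le e^{CL}$ for $\tau$ in a fixed Bernstein ellipse about this interval. A Chebyshev truncation in $\tau$ of degree $O(L)$ gives a function $P$ with $|P-G|\le\epsilon G$, whose coefficients are continuous in $s$.

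Let $\chi(s)\in[0,1]$ be continuous, equal to 0 for $s\le s_*/2$ and to 1 for $s\ge s_*$. By (6), $g_-<\chi P+T<g_+$ on the compact set $W_2$. Applying Lemma V.1 to $\chi P$ gives $k_*(W_2)\le CL$.

**Step 7. Upper bounds on $W_3$.** Call $\vartheta:\mathbb R\to[0,1]$ a *step* if it equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. We construct one set of parameters that works for every step.

Fix $\sigma_*\in(\sigma_-,\sigma_1)$, and then $\delta\in(0,\tau_1/2)$ such that

$$\frac{(1+\delta)^2}{\sigma_1^2(t-2\delta)}<\frac1{\sigma_*^2t}<\frac1{\sigma_-^2(t+\delta)}\qquad(\tau_1\le t\le1). \tag{11}$$

Let $L_0$ be a large constant. For $i,j\ge0$ put $t_i=\tau_1+i\delta$ and $\lambda_j=L_0(1+\delta)^j$. Define

$$T=\sum_{t_i\le1,\ \lambda_j\le L}h_{ij}\,\vartheta(y_{ij}),\qquad h_{ij}=e^{-\lambda_j^2/(2\sigma_*^2t_i)},\qquad y_{ij}=\frac{\tau-t_i}\delta+2-se^{-\lambda_{j+1}}.$$

This sum has $O(\log L)$ terms.

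Consider the points of $W_3$ with $\lambda_j\le\log s\le\lambda_{j+1}$ and $t_i\le\tau\le t_i+\delta$. There $y_{ij}\ge1$, and $h_{ij}\ge2g_-$ by (11) and Lemma III.1. At the points of $W_3$ where $y_{ij}>0$, we have $\tau>t_i-2\delta$ and $s\le(2+1/\delta)e^{\lambda_{j+1}}$. There (11) and Lemma III.1 give $h_{ij}\le e^{-c\lambda_j^2}G$. For $L_0$ large enough, independently of $L$, it follows that

$$0\le T\le\epsilon G\ \text{ on }W_3,\qquad T\ge2g_-\ \text{ where }s\ge e^{L_0}.$$

Let $b=e^{L_0}+1$ and $D=[s_1,b]\times[\tau_1,1]$. Take a polynomial $P$ with $|P-G|\le\epsilon G$ on $D$. Let $\chi(s)\in[0,1]$ be continuous, equal to 1 for $s\le b-1$ and to 0 for $s\ge b$. By Lemma V.1, $\chi P$ is uniformly approximated on $D$ by sums of terms $\Psi(s+ih\tau)$ with $\Psi=0$ on $[b,\infty)$. On a fine grid $s_1=x_0<\dots<x_m=b$, replace each $\Psi(x)$ by

$$\sum_{l<m}\big(\Psi(x_l)-\Psi(x_{l+1})\big)\,\vartheta\Big(\frac{x_{l+1}-x}{x_{l+1}-x_l}\Big).$$

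On $[x_l,x_{l+1}]$ this lies between $\Psi(x_l)$ and $\Psi(x_{l+1})$, whatever the step. We obtain a sum $T_0$, with a number of terms independent of $L$, such that $|T_0-\chi P|\le\epsilon g_-$ on $D$ and $T_0=0$ on the rest of $W_3$.

By (6), $T_0+T$ lies between $g_-$ and $g_+$ on $W_3$, with a positive margin that does not depend on $\vartheta$. The function $y^+-(y-1)^+$ is a step, and $\phi(R(y-1/2))$ is within $e^{-R/2}$ of a step. Taking $R$ large proves the bound $O(\log L)$ for both activations. ∎

The corollary below describes the limit of the approximation theorem in relative error, and compares the two decision functions. For Model (1), the band condition reads $f_{\sigma_-}\le\mathcal N\le f_{\sigma_+}$.

**Corollary V.4.**

*1. Let $\sigma>0$, $0<s_1<1<s_2$ and $0<\tau_1<1$. Every network satisfies $\sup|\mathcal N/g_\sigma-1|\ge1$ on each of the sets*
$$[s_1,s_2]\times(0,1],\qquad(0,s_2]\times[\tau_1,1],\qquad[s_1,\infty)\times[\tau_1,1].$$
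*Thus no network has a smaller uniform relative error there than the zero function.*

*2. Under the assumptions of Theorem V.3, its lower bounds on $W_1$ and $W_2$ also hold for Model (1).*

*3. Under the same assumptions, if $(r,q)\ne(0,0)$, then Model (1) needs at least $e^{cL^2}$ ReLU units on $W_3$ for large $L$.*

*Proof.* For part 1, choose a band around $\sigma$ with $\kappa\tau_1<1$. A relative error below 1 gives $\Lambda^{-1}g_-\le\mathcal N\le\Lambda g_+$ on the corresponding window for every $L$, with $\Lambda$ fixed. This contradicts the lower bounds, which tend to infinity.

For part 2, all points used in Steps 1 and 2 have $\mu<0$ when $L$ is large. At such points $f_\sigma=g_\sigma$.

For part 3, restrict the network to $s=e^L$. It is affine in $\tau$ on some interval of length $(1-\tau_1)/(k+1)$. The intrinsic value has second derivative $q^2se^{-q\tau}-r^2e^{-r\tau}$, whose modulus is at least $c$ for large $L$. The two functions differ by at most $g_+\le e^{-cL^2}$. Taking a second difference gives $c(k+1)^{-2}\le e^{-cL^2}$. ∎

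## VI. Conclusion

We have measured the approximation theorem for time values by the implied volatilities that a shallow network can produce. The main findings are the following.

- The value of a shallow network inside a triangle is controlled by its values near two sides. The constant is $C^k$ for arbitrary activations and $Ck^3$ for ReLU, whatever the weights.
- Close to maturity, the least width is $\Theta(L)$ with free activations and $e^{\Theta(L)}$ with ReLU, for every fixed volatility band. Logistic networks need only polynomial width there.
- When $\tau_1<\sigma_-^2/\sigma_+^2$, the out-of-the-money tail takes $\Theta(L)$ units with free activations and $e^{\Theta(L^2)}$ with ReLU.
- Under the same condition, the in-the-money tail takes only $\Theta(\log L)$ units. For ReLU and $(r,q)\ne(0,0)$, passing from the price to the time value reduces the width there from at least $e^{cL^2}$ to this order. In the other two tails, both decision functions obey the same lower bounds.

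The exact order for logistic networks close to maturity and out of the money remains open.
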